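# Matching Both Error Rates of the Bayes Classifier under Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier with small excess risk can still be noticeably worse than the Bayes classifier on one of the two classes. We study the larger of its excess false negative and excess false positive errors when the training labels are private. Under Hölder smoothness and the low-noise assumption, with an arbitrary feature distribution, we determine the minimax rate of this quantity up to constants. The results show that: (1) under randomized response, the two errors converge polynomially more slowly than the excess risk, but faster by an explicit power of a logarithm than the known comparison inequality suggests; (2) with a trusted curator, that inequality overstates the cost of privacy by a polynomial factor, and the true exponent has a phase transition; (3) in each model, one classifier is minimax optimal for the two errors and for the excess risk simultaneously. The first result also appears to be new without privacy.

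## 1 Introduction

Label differential privacy (label DP; Chaudhuri & Hsu, 2011; Ghazi et al., 2021) treats features as public and labels as sensitive. In the local model, each user perturbs her own label, typically by randomized response (Warner, 1965). In the central model, a curator sees the labels and must protect them in the released classifier. In both models, the cost of privacy is usually measured by the excess risk $D(f)$.

Xu et al. (2023) analyzed the excess risk under randomized response and also considered a stricter criterion. This is the larger, $\mathcal M(f)$, of the amounts by which the false negative and false positive errors of $f$ exceed those of the Bayes classifier. Under the low-noise assumption with exponent $\gamma$, their Lemma 4 gives
$$D(f)\le \mathcal M(f)\lesssim D(f)^{\gamma/(\gamma+1)}.\tag{1}$$
The two sides differ polynomially, and (1) applies to every classifier, including those trained with no regard for $\mathcal M$. This raises a question. *If a learner aims at $\mathcal M$, where between the two sides of (1) can it land, and does the answer depend on how the labels are protected?*

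Several lines of work are close to this question. Audibert & Tsybakov (2007) found the non-private minimax excess risk. Zhao et al. (2025) studied excess risk under local and central label DP when the feature density is bounded below. Neyman–Pearson classification (Tong, 2013) controls one error at a prescribed level, whereas our target levels are unknown. Singh & Khim (2022) bounded regret for general functions of the confusion matrix. We know of no earlier minimax rate for $\mathcal M$, with or without privacy.

Our problem turns out to involve estimating a nonsmooth functional. The use of polynomial approximation and moment matching for that purpose comes from Lepski et al. (1999) and Cai & Low (2011). Han et al. (2020) developed it for $L_r$ norms, where their single-bandwidth estimator leaves a logarithmic gap over Hölder balls.

This paper answers the question in both privacy models. Let $d=p/\beta$ be the ratio of dimension to smoothness, and let $N=n\kappa^2$ with $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. The last column below is our contribution.

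| | Minimax excess risk | Resulting bound from (1) | Minimax rate of $\mathcal M$ |
|---|---|---|---|
| Local | $N^{-\frac{\gamma+1}{\gamma+2+d}}$ | $N^{-\frac{\gamma}{\gamma+2+d}}$ | $(N\log^{1+d}N)^{-\frac{\gamma}{\gamma+2+d}}$ |
| Central, privacy term | $(n\epsilon)^{-\frac{\gamma+1}{\gamma+1+d}}$ | $(n\epsilon)^{-\frac{\gamma}{\gamma+1+d}}$ | $(n\epsilon)^{-\min\{\frac{\gamma}{\gamma+1},\,\frac{\gamma+1}{\gamma+1+d}\}}$ |

The results are information-theoretic. The classifiers use the parameters of the distribution class, and we make no claim of computational efficiency.

Section 2 describes the setting. Section 3 constructs the classifier and treats the local model, and Section 4 treats the central model. Proofs are in the Appendix.

### 1.1 Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on the parameters $(\beta,\gamma,p,c,M,\pi_0)$ of Section 2.2, and an unnumbered $C$ may change from line to line. For a function $f$ of the features, $P_nf=n^{-1}\sum_if(X_i)$. Total variation distance is denoted by TV.

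## 2 Preliminaries

### 2.1 Binary Classification

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in[0,1]^p\times\{-1,1\}$, and let $\mu$ be the law of $X$. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $g=2\eta-1$. The Bayes classifier is $f^*=\operatorname{sign}g$. For a classifier $f$ with values in $\{-1,1\}$, define
$$D(f)=\mathbb P(f(X)\ne Y)-\mathbb P(f^*(X)\ne Y)=\mathbb E\big[|g(X)|\,1\{f(X)\ne f^*(X)\}\big].$$
With $\mathrm{EFNE}(f)=\mathbb P(f(X)=-1\mid Y=1)$ and $\mathrm{EFPE}(f)=\mathbb P(f(X)=1\mid Y=-1)$, the criterion is
$$\mathcal M(f)=\max\{\mathrm{EFNE}(f)-\mathrm{EFNE}(f^*),\ \mathrm{EFPE}(f)-\mathrm{EFPE}(f^*)\}.$$

### 2.2 Distribution Class

**Assumption 1** (Low noise; Tsybakov, 2004). *For some $c>0$ and $0<\gamma<\infty$, $\mathbb P(|g(X)|\le t)\le ct^\gamma$ for all $t\in[0,1)$.*

**Assumption 2.** *The function $\eta$ lies in the Hölder ball of smoothness $\beta>0$ and radius $M$ on $[0,1]^p$. Both classes have probability at least $\pi_0\in(0,1/4]$.*

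Let $\mathcal P$ be the set of distributions satisfying both assumptions. It is the class in Theorem 2 of Xu et al. (2023), with the bound on class probabilities that (1) requires. No density is assumed for $\mu$. For the lower bounds, $M$ must exceed a constant depending on $(\beta,p)$.

We use two standard facts about the Hölder ball. On a cube of side $b$, each member is within $Cb^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. The ball also has a $\tau$-net in the supremum norm with log-cardinality at most $C\tau^{-d}$ (Kolmogorov & Tikhomirov, 1961).

### 2.3 Label Differential Privacy

A learner is *centrally $\epsilon$-label private* if changing one label changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

A learner is *locally $\epsilon$-label private* if it sees each label once, through a channel whose output laws $Q_1,Q_{-1}$ satisfy $Q_y\le e^\epsilon Q_{-y}$. The channel may depend on the features and on earlier messages.

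Randomized response reports $\widetilde Y=Y$ with probability $\theta=e^\epsilon/(1+e^\epsilon)$, and $-Y$ otherwise. Every local channel is a post-processing of it (Kairouz et al., 2016): given $\widetilde Y=y$, sample from $(\theta Q_y-(1-\theta)Q_{-y})/(2\theta-1)$. It therefore suffices to study randomized response. We write $Z_i=\widetilde Y_i/\kappa$, so that
$$\mathbb E[Z_i\mid X_i]=g(X_i),\qquad |Z_i|=1/\kappa.$$
Unperturbed labels correspond to $\kappa=1$ and $N=n$.

## 3 Differentially Private Learning of Both Errors

### 3.1 Effect of the Positive Rate

Let $S(f)=\mu(f=1)-\mu(f^*=1)$ be the error in the fraction of positive predictions.

**Lemma 1.** *For every classifier $f$,*
$$\tfrac12\big(D(f)+|S(f)|\big)\le\mathcal M(f)\le\tfrac1{2\pi_0}\big(D(f)+|S(f)|\big).$$

The upper bound in (1) amounts to replacing $|S(f)|$ by $\mu(f\neq f^*)$. This ignores the cancellation between disagreements of opposite signs. A learner can arrange that cancellation if it knows how often the Bayes classifier predicts $1$.

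**Lemma 2.** *There are constants $c_1,C_1>0$ with the following property. Suppose that $t\in(0,1)$ and an integer $K\ge1$ satisfy*
$$Nt^{\gamma+2+d}K^{1+d}\ge1,\qquad K\le c_1\log(1/t).\tag{2}$$
*Then there is a statistic $\widehat A$ of $(X_i,\widetilde Y_i)_{i\le n}$ such that*

*(1) $\mathbb E|\widehat A-P_nf^*|\lesssim t^\gamma$ uniformly over $\mathcal P$;*

*(2) on every dataset, changing one label changes $\widehat A$ by at most $e^{C_1K}/(n\kappa t)$.*

The statistic estimates a degree-$K$ polynomial approximation of $\operatorname{sign}g$. Its coarsest cubes resolve $g$ only to accuracy $Kt$, which accounts for the factor $K^d$ in (2). The remaining bias is removed by expanding each power of $g$ over finer scales and keeping the products with small total scale index. This truncation is borrowed from sparse grids (Smolyak, 1963), and related truncations appear in Robins et al. (2008). To handle an arbitrary $\mu$, we fit local polynomials through barycentric spanners (Awerbuch & Kleinberg, 2008).

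### 3.2 Differentially Private Classifier

We next enlarge the net of classifiers used by Audibert & Tsybakov (2007), so that the positive rate can be adjusted finely.

**Lemma 3.** *Let $\tau\in(0,1/2]$ and $\bar\tau=\tau^{1+d/(\gamma+1)}$. There is a finite set $\mathcal C_\tau$ of classifiers with $\log|\mathcal C_\tau|\lesssim\tau^{-d}$ such that, for each distribution in $\mathcal P$, some $f^\circ\in\mathcal C_\tau$ satisfies $D(f^\circ)\lesssim\tau^{\gamma+1}$ and $|S(f^\circ)|\lesssim\bar\tau^\gamma$.*

Given a target accuracy $\delta\ge\tau^{\gamma+1}$ and an estimate $\widehat A$, we select from $\mathcal C_\tau$ using the objective
$$\Gamma(f)=-\frac1n\sum_{i=1}^nZ_if(X_i)+\lambda\,|P_nf-\widehat A|,\qquad\lambda=\frac{\tau^{\gamma+1}}{\delta}.\tag{3}$$

**Lemma 4.** *Suppose that $N\tau^{\gamma+2+d}\ge1$, $\bar\tau^\gamma\lesssim\delta$ and $\mathbb E|\widehat A-P_nf^*|\lesssim\delta$. If $\widehat f\in\mathcal C_\tau$ satisfies $\mathbb E[\Gamma(\widehat f)-\min_{\mathcal C_\tau}\Gamma]\lesssim\tau^{\gamma+1}$, then*
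$$\mathbb ED(\widehat f)\lesssim\tau^{\gamma+1},\qquad\mathbb E\mathcal M(\widehat f)\lesssim\delta.$$

Thus the penalty corrects the positive rate without changing the order of the excess risk. The same data may be used for $\widehat A$ and for $\Gamma$.

### 3.3 Convergence under the Randomized Response Mechanism

**Theorem 1.** *Let $\epsilon\in(0,\infty]$, and suppose that $N=n\kappa^2$ exceeds a sufficiently large constant. With the infimum taken over locally $\epsilon$-label private learners,*
$$\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\mathcal M(\widehat f)\asymp\big(N\log^{1+d}N\big)^{-\frac{\gamma}{\gamma+2+d}}.$$
*One learner based on randomized response attains this rate together with the minimax excess risk $N^{-(\gamma+1)/(\gamma+2+d)}$.*

In the local model, the loss of exponent in (1) is therefore unavoidable. The rate obtained from (1) is nevertheless suboptimal, since aiming at $\mathcal M$ multiplies the effective sample size by $\log^{1+d}N$. Setting $\epsilon=\infty$ gives the non-private minimax rate.

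The loss of exponent also occurs for every class of large enough VC dimension.

**Proposition 1.** *Let $\mathcal F$ have VC dimension $\mathcal V\ge66$. Replace the Hölder condition by the condition that $f^*$ agrees almost surely with a member of $\mathcal F$. If $N\ge\mathcal V\log^{\gamma+1}\mathcal V$, every locally $\epsilon$-label private learner satisfies*
$$\sup\mathbb E\mathcal M(\widehat f)\gtrsim\Big(\frac{\mathcal V}{N\log\mathcal V}\Big)^{\frac\gamma{\gamma+2}}.$$

Up to logarithms, this equals the result of inserting the estimation term in Theorem 1 of Xu et al. (2023) into (1).

## 4 Learning with Central Label Differential Privacy

A curator can release the single number $\widehat A$ far more cheaply than a whole classifier. Once it is released, the penalty in (3) depends only on public information and consumes no further privacy budget. This changes the exponent.

**Theorem 2.** *Let $\epsilon\le1$, and suppose that $n\epsilon$ exceeds a sufficiently large constant. Put $L=\log\big(e+\epsilon\,n^{(1+d)/(\gamma+2+d)}\big)$. With the infimum taken over centrally $\epsilon$-label private learners,*
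$$\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\mathcal M(\widehat f)\asymp\big(nL^{1+d}\big)^{-\frac\gamma{\gamma+2+d}}+(n\epsilon)^{-\frac\gamma{\gamma+1}}+(n\epsilon)^{-\frac{\gamma+1}{\gamma+1+d}}.\tag{4}$$
*One learner attains this rate together with the minimax excess risk*
$$n^{-\frac{\gamma+1}{\gamma+2+d}}+(n\epsilon)^{-\frac{\gamma+1}{\gamma+1+d}}.$$

The three terms in (4) are the costs of estimating the positive rate, releasing it, and releasing an accurate classifier. Both privacy terms are polynomially smaller than the bound $(n\epsilon)^{-\gamma/(\gamma+1+d)}$ supplied by (1). The factor $L$ describes how the logarithmic gain fades as $\epsilon$ decreases.

The phase transition occurs at $\gamma p=\beta(\gamma+1)$. Below it, the privacy exponent is $\gamma/(\gamma+1)$, independent of dimension and smoothness. At or above it, the privacy cost of $\mathcal M$ has the same order as that of the excess risk, so the *lower* side of (1) gives the correct rate whenever privacy dominates.

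For example, take $\beta=\gamma=1$ and $p=2$. Central privacy slows the excess risk as soon as $\epsilon\ll n^{-1/5}$. In contrast, $\mathcal M$ keeps its non-private rate $(n\log^3n)^{-1/5}$ for all $\epsilon\ge n^{-3/5+\zeta}$, with any fixed $\zeta>0$. This range includes $\epsilon=n^{-1/2}$, where the effective sample size of randomized response is bounded.

## A Appendix

**Proof of Lemma 1:** Let $\phi=1\{f=1\}-1\{f^*=1\}$. Then $D(f)=\mathbb E[(1-2\eta)\phi]$ and $S(f)=\mathbb E\phi$. Consequently,
$$\mathrm{EFNE}(f)-\mathrm{EFNE}(f^*)=\frac{D(f)-S(f)}{2\mathbb P(Y=1)},\qquad\mathrm{EFPE}(f)-\mathrm{EFPE}(f^*)=\frac{D(f)+S(f)}{2\mathbb P(Y=-1)}.$$
The larger numerator is $D(f)+|S(f)|$, and both class probabilities lie in $[\pi_0,1]$. □

**Proof of Lemma 2:** We choose large constants $C_2,C_3,C_4,\Lambda$ in that order, and finally a small $c_1$. Until Step 5, all expectations are conditional on the features.

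Let $q$ be the dimension of the space of polynomials in $p$ variables of degree at most $\lfloor\beta\rfloor$, and take $\Lambda\ge q$. Put
$$h=Kt,\qquad J=\lceil C_2K\rceil,\qquad\omega(u)=(1+u)^{-\gamma-1}.$$
Let $s$ be a power of two in $[\Lambda(\kappa h)^{-2},2\Lambda(\kappa h)^{-2})$, and let $s_j=2^{-j(p+1)}s$. For small $c_1$, (2) ensures that $h\le1$ and that $s_0,\dots,s_J$ are positive integers.

For $0\le j\le J$, partition $[0,1]^p$ into cubes of side $2^{-j}b$. Here $1/b$ is an integer and $b\asymp h^{1/\beta}$. We take $b$ small enough that, on each level-$j$ cube, $g$ is within $2^{-j\beta}h/(8(q+1))$ of a polynomial of degree at most $\lfloor\beta\rfloor$.

*Step 1: independent local estimates.* Let $\varphi(x)\in\mathbb R^q$ be the vector of monomials. Any finite family of such vectors contains a basis of its span with maximal volume. By Cramer's rule, each member of the family is a combination of this basis with coefficients in $[-1,1]$.

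At each level and in each cube, repeatedly remove such a basis from the remaining sample points. This divides the indices in the cube into ordered *layers* of size at most $q$. If a level-$j$ layer $B$ precedes the layer containing $i$, then $\varphi(X_i)=\sum_{l\in B}a_l\varphi(X_l)$ with $|a_l|\le1$. The statistic $\sum_{l\in B}a_lZ_l$ therefore estimates $g(X_i)$ with bias at most $2^{-j\beta}h/8$.

Let $m_j=2(q+1)Ks_j$. Call $i$ *exceptional* if, at some level $j$, it lies in the first $m_j$ layers of its cube. By (2), the number of exceptional indices is at most
$$\sum_jb^{-p}2^{jp}qm_j\lesssim Ksb^{-p}\lesssim\kappa^{-2}K^{-1-d}t^{-2-d}\le nt^\gamma.\tag{5}$$

Fix a non-exceptional $i$. For $j=J,J-1,\dots,0$, select $2Ks_j$ of the $m_j$ layers immediately preceding its own, avoiding all indices already selected for $i$. This is possible because at most $2qK\sum_{j'>j}s_{j'}\le2qKs_j$ indices have been selected, and each excludes at most one layer.

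Divide the selected level-$j$ layers into $2K$ groups of size $s_j$, and average their estimates within each group. This gives statistics $G_{jr}$, for $0\le j\le J$ and $1\le r\le2K$, with three properties:

- They use disjoint sets of labels, and so are independent.
- They satisfy $|\mathbb EG_{jr}-g(X_i)|\le2^{-j\beta}h/8$.
- Each $G_{jr}$ has at most $qs_j$ weights, of size at most $1/s_j$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $(q/\Lambda)2^{j(p+1)}h^2$.

At level $j$, a label is used only for points in the next $m_j$ layers. Hence
$$\text{each label is used for at most }\textstyle\sum_jqm_j\lesssim Ks\text{ indices }i.\tag{6}$$

*Step 2: approximating the sign.* There is an odd polynomial $\Psi(u)=\sum_{k=1}^K\psi_ku^k$ with
$$|\Psi(u)-\operatorname{sign}u|\lesssim\omega(K|u|)\quad(|u|\le1),\qquad|\psi_k|\le3^K.\tag{7}$$
To construct it, fix an integer $a$ with $2a\ge\gamma+2$. Let $k$ be the largest odd integer with $2a(k-1)+1\le K$, so that $k\asymp K$. With $\mathsf T_k$ the Chebyshev polynomial, set
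$$\Psi(u)=\int_0^u\big(\mathsf T_k(v)/v\big)^{2a}dv\Big/\int_0^1\big(\mathsf T_k(v)/v\big)^{2a}dv.$$
Since $|\mathsf T_k(v)|=|\sin(k\arcsin v)|\ge2kv/\pi$ on $[0,1/k]$, the denominator is $\gtrsim k^{2a-1}$. For $u>0$, the integral over $[u,1]$ is at most $u^{1-2a}$. Together with $|\Psi|\le1$ on $[-1,1]$, this proves the first bound. Bernstein's growth inequality gives $|\Psi|\le(1+\sqrt2)^K$ on the complex unit circle, and Cauchy's estimate gives the second bound.

*Step 3: estimating the polynomial.* Write $g_i=g(X_i)$. For $r\le K$, put $U_{jr}=(G_{jr}-G_{j-1,r})/h$, with $G_{-1,r}=0$, and define
$$F=\sum_{k=1}^K\psi_k\sum_{j_1+\dots+j_k\le J}\ \prod_{r=1}^kU_{j_rr}.$$

Suppose that $|g_i|\le h$. Let $u_{jr}=\mathbb EU_{jr}$ for $j\le J$, and let $u_{J+1,r}=g_i/h-\sum_{j\le J}u_{jr}$. Then $|u_{jr}|\le C2^{-j\beta}$ for all $j\le J+1$. Expand
$$(g_i/h)^k=\prod_{r\le k}\sum_{j\le J+1}u_{jr}.$$
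By independence, $\mathbb EF$ retains exactly the terms of total index at most $J$. The others have total absolute value at most
$$2^{-J\beta/2}\Big(C\sum_{j\ge0}2^{-j\beta/2}\Big)^k.$$
By (7), a large $C_2$ therefore gives $|\mathbb EF-\Psi(g_i/h)|\le e^{-K}$.

We next make $F$ bounded and Lipschitz. Put $V_{jr}=2^{-j(p+1)}U_{jr}$ and $\|V\|=\sum_{j,r}|V_{jr}|$. As a function of $V$, $F$ is a sum of at most $K2^{J+K}$ multilinear monomials, with coefficients bounded by $3^K2^{J(p+1)}$. Thus $F$ and its partial derivatives are bounded by $e^{CK+\|V\|}$ for every $V$.

When $|g_i|\le h$, the sub-Gaussian norm of $V_{jr}$ is at most $C2^{-j(p+1)/2}$. These bounds are summable in $j$, so independence over $r$ gives $\mathbb Ee^{2\|V\|}\le e^{CK}$.

Let $\chi$ equal $1$ on $[-1/4,1/4]$, vanish outside $[-1/2,1/2]$, and be linear in between. Define
$$H=F\cdot\chi\big(\|V\|/(C_3K)\big).$$
For $|g_i|\le h$ and large $C_3$, we have $\mathbb E|H-F|\le e^{CK-C_3K/4}\le e^{-K}$. Since $e^{-K}\lesssim\omega(K)$, it follows that
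$$|\mathbb EH-f^*(X_i)|\lesssim\omega(|g_i|/t)\qquad\text{when }|g_i|\le h.\tag{8}$$
On all inputs, $H$ is bounded by $e^{C_4K}$ and is $e^{C_4K}$-Lipschitz for $\|\cdot\|$. The constant $C_4$ does not depend on $\Lambda\ge q$.

*Step 4: points far from the boundary.* Let $\bar G=K^{-1}\sum_{r=K+1}^{2K}G_{0r}$, which is independent of $H$. Set
$$T_i=\chi(\bar G/h)H+\big(1-\chi(\bar G/h)\big)\operatorname{sign}\bar G.$$
Put $T_i=0$ for exceptional indices, and define $\widehat A=n^{-1}\sum_iT_i$.

For non-exceptional $i$, let $E$ be the event that $|\bar G-g_i|<\max(h,|g_i|)/4$. Step 1 gives
$$\mathbb P(E^c)\le2\exp\Big(-\frac{\Lambda K}{128q}\max\{1,g_i^2/h^2\}\Big).$$
Choose $\Lambda$ so large that $e^{2C_4K}\mathbb P(E^c)\le2e^{-|g_i|/t}$.

If $|g_i|>h$, then $T_i=f^*(X_i)$ on $E$. If $|g_i|\le h$, then on $E$ the sign of $\bar G$ is correct whenever $\chi(\bar G/h)<1$. In the latter case we also use (8), independence, and $\omega(|g_i|/t)\ge\omega(K)$. In both cases,
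$$|\mathbb ET_i-f^*(X_i)|\lesssim\omega(|g_i|/t),\qquad\operatorname{Var}T_i\le e^{CK}\omega(|g_i|/t).\tag{9}$$

*Step 5: accuracy and sensitivity.* Expand each $T_i$ in its orthogonal Hoeffding decomposition over the labels. By (6), any nonempty set of labels contributes to at most $CKs$ of the $T_i$. Cauchy–Schwarz gives
$$\operatorname{Var}\Big(\sum_iT_i\Big)\lesssim Ks\sum_i\operatorname{Var}T_i.$$

Now average over the features. Assumption 1 and integration by parts give $\mathbb E\omega(|g(X)|/t)\lesssim t^\gamma$. By (5) and (9), the mean absolute conditional bias of $\widehat A$ is $\lesssim t^\gamma$. By (2), its mean conditional variance is at most
$$e^{CK}\frac{s\,t^\gamma}n\le\frac{e^{CK}t^\gamma}{Nt^2}\le e^{CK}t^{2\gamma+d}\le t^{2\gamma},$$
provided $c_1$ is small. This proves part (1).

For a given $i$, changing one label changes at most one $G_{jr}$, and by at most $2/(\kappa s_j)$. Thus $V$ and $\bar G/h$ move by at most $4/(\kappa sh)$. The function $(1-\chi)\operatorname{sign}$ is Lipschitz, so $T_i$ moves by at most $e^{CK}/(\kappa sh)$. Summing with (6) and dividing by $n$ proves part (2). □

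**Proof of Lemma 3:** Take a $\tau$-net $\mathcal U$ for the possible functions $g$. Partition $[0,1]^p$ into cubes $Q_1,\dots,Q_m$ on which every such $g$ oscillates by at most $\bar\tau$. We can arrange $\log m\lesssim\log(1/\tau)$.

A candidate is specified by a function $u\in\mathcal U$, an integer $0\le k\le m$, and a list of at most $C(\tau/\bar\tau)^\gamma$ cubes with assigned signs. Outside the zone $\{|u|\le\tau\}$, it equals $\operatorname{sign}u$. Inside the zone, it takes the assigned sign on a listed cube, and on an unlisted $Q_l$ it equals $1$ exactly when $l\le k$. The log-cardinality is
$$\lesssim\tau^{-d}+\tau^{-d\gamma/(\gamma+1)}\log(1/\tau)\lesssim\tau^{-d}.$$

Given a distribution, choose $u$ with $\|u-g\|_\infty\le\tau$. Every candidate based on $u$ agrees with $f^*$ outside the zone, and the zone lies in $\{|g|\le2\tau\}$. Its excess risk is therefore $\lesssim\tau^{\gamma+1}$.

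List the cubes whose intersection with the zone has mass greater than $\bar\tau^\gamma$. By Assumption 1, there are at most $C(\tau/\bar\tau)^\gamma$ of them. Assign to each the sign of $g$ at its center. A disagreement with $f^*$ on these cubes forces $|g|\le\bar\tau$, so they contribute $O(\bar\tau^\gamma)$ to $S$.

On the rest of the zone, the mass labeled $1$ increases with $k$ from zero to the full mass, in steps of at most $\bar\tau^\gamma$. Some $k$ therefore matches the mass labeled $1$ by $f^*$ to within $\bar\tau^\gamma$. □

**Proof of Lemma 4:** For $f\in\mathcal C_\tau$, let
$$\Delta(f)=\Big|\frac1n\sum_iZ_i(f^*-f)(X_i)-2D(f)\Big|+\big|P_n(f-f^*)-2S(f)\big|.$$
Optimizing the bound $\mu(f\ne f^*)\le Cu^\gamma+D(f)/u$ gives $\mu(f\ne f^*)\lesssim D(f)^{\gamma/(\gamma+1)}$. The two centered averages in $\Delta(f)$ thus have summands bounded by $4/\kappa$, with variances $\lesssim\kappa^{-2}D(f)^{\gamma/(\gamma+1)}$.

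Put $x=\log(4|\mathcal C_\tau|)+z$. By Bernstein's and Young's inequalities, with probability at least $1-e^{-z}$, every $f\in\mathcal C_\tau$ satisfies
$$\Delta(f)\le C\sqrt{D(f)^{\frac\gamma{\gamma+1}}x/N}+Cx/N\le D(f)+C(x/N)^{\frac{\gamma+1}{\gamma+2}}+Cx/N.$$
Since $x/N\lesssim\tau^{\gamma+2}(1+z)$, the variable $W=\max_f(\Delta(f)-D(f))_+$ has $\mathbb EW\lesssim\tau^{\gamma+1}$.

Let $\Phi=2D+2\lambda|S|$. Because $\lambda\le1$,
$$\Big|\Gamma(f)+\frac1n\sum_iZ_if^*(X_i)-\Phi(f)\Big|\le\tfrac12\Phi(f)+W+\lambda|\widehat A-P_nf^*|.$$
Applying this to $\widehat f$ and to the classifier $f^\circ$ of Lemma 3 yields
$$\tfrac12\Phi(\widehat f)\le\tfrac32\Phi(f^\circ)+2W+2\lambda|\widehat A-P_nf^*|+\Gamma(\widehat f)-\min\Gamma.$$
The right side has expectation $\lesssim\tau^{\gamma+1}$. Hence $\mathbb ED(\widehat f)\lesssim\tau^{\gamma+1}$ and $\mathbb E|S(\widehat f)|\lesssim\delta$. Lemma 1 finishes the proof. □

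**The family used for the lower bounds.** Let $0<t\le h\le1$, let $m\ge1$ be an integer, and put
$$w=c_0t^\gamma/m,\qquad c_0=\min(c,1/2).$$
Give mass $w$ to each of $m$ points $z_j$, and set $g(z_j)=v_j$ with $t\le|v_j|\le h$. Split the remaining mass equally between two points where $g=1$ and $g=-1$. Assumption 1 holds, and both classes have probability at least $1/4$.

If $m\le h^{-d}$, these distributions can be realized in $\mathcal P$. Fix a smooth $[-1,1]$-valued function that vanishes on $[1/4,3/4]^p$ and equals $\pm1$ at two opposite corners. Inside the central cube, add disjoint smooth bumps with centers $z_j$, heights $v_j$ and radius of order $m^{-1/p}$. Since $h\le m^{-\beta/p}$, the Hölder norm is bounded in terms of $(\beta,p)$.

Following Acharya et al. (2021), we use couplings for central privacy. Suppose that two laws of the dataset can be coupled with identical features and an expected number $\mathsf h$ of differing labels. Group privacy and $1-e^{-x}\le x$ show that the corresponding output laws satisfy
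$$\mathrm{TV}\le\epsilon\,\mathsf h.\tag{10}$$

**Lemma 5.** *In this family, let $K\ge1$ be an integer, $h=10Kt\le1$, $m\ge64$ and $Nwh^2\le K/e^3$. There are two priors on $(v_j)$ with the following properties.*

*(1) The two laws of the randomized response data have $\mathrm{TV}\le me^{-K}$.*

*(2) If $\kappa=1$, they admit a coupling with $\mathsf h\le m\sqrt{nw}\,e^{-K}$.*

*(3) Any learner whose two output laws have $\mathrm{TV}\le1/2$ satisfies $\sup\mathbb E\mathcal M(\widehat f)\gtrsim t^\gamma$.*

**Proof of Lemma 5:** Let $a=1/(10K)$ and $I=[-1,-a]\cup[a,1]$. Suppose that a polynomial $R$ of degree at most $K$ is within $1/2$ of the sign function on $I$, and let $B=\max_{[-1,1]}|R|$. Bernstein's derivative inequality gives $|R'|\le2KB$ on $[-a,a]$. Thus $B\le3/2+B/5$, so $B<2$. But then $R(a)-R(-a)\le2B/5<1$, a contradiction.

By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $I$ of norm one that annihilates all polynomials of degree at most $K$ and has $\int\operatorname{sign}\,d\sigma\ge1/2$. The probability measures $\nu_\pm=2\sigma^\pm$ have the same first $K$ moments, and their masses on $(0,1]$ differ by at least $1/2$. Under the two priors, draw the $v_j/h$ independently from $\nu_+$ and from $\nu_-$, respectively.

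Condition on the features, and let $n_j$ be the number of observations at $z_j$. Relative to the uniform law, their reported labels have density
$$\ell_\pm(y)=\int\prod_{l\le n_j}(1+\kappa huy_l)\,d\nu_\pm(u).$$
Let $\xi_j=\|\ell_+-\ell_-\|_2$ under the uniform law. Parseval's identity gives $\xi_j^2\le4\sum_{k>K}\binom{n_j}k(\kappa h)^{2k}$. Since $\mathbb E\binom{n_j}k\le(nw)^k/k!$,
$$\mathbb E\xi_j^2\le4\sum_{k>K}(eNwh^2/k)^k\le e^{-2K}.$$
Given the features, the labels at different points are independent, and the total variation at $z_j$ is at most $\xi_j$. This proves (1).

For (2), maximally couple the two counts of positive labels at $z_j$, whose laws we call $p_\pm$. Assign the positive labels along a common random ordering, which gives the right marginals by exchangeability. The expected number of differences is at most
$$\sum_k|k-n_j/2|\,|p_+(k)-p_-(k)|\le\tfrac12\sqrt{n_j}\,\xi_j,$$
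by Cauchy–Schwarz under the uniform law. Averaging over the features and summing over $j$ proves (2).

For (3), the prior means of $\mu(f^*=1)$ differ by at least $mw/2$, and each prior standard deviation is at most $w\sqrt m/2$. Since $\mu$ is fixed, $\mu(\widehat f=1)$ is a function of the output alone. Therefore
$$\mathbb E_+|S(\widehat f)|+\mathbb E_-|S(\widehat f)|\ge\frac{mw}2(1-\mathrm{TV})-w\sqrt m\ge\frac{mw}8.$$
Lemma 1 completes the proof. □

**Proof of Theorem 1:** **Upper bound.** For a small constant $c_2$, take
$$K=\lfloor c_2\log N\rfloor,\qquad t=(NK^{1+d})^{-\frac1{\gamma+2+d}},\qquad\tau=N^{-\frac1{\gamma+2+d}},\qquad\delta=t^\gamma.$$
Then (2) holds. Since $t\ge\tau/K$, we have $\delta\ge\max(\tau^{\gamma+1},\bar\tau^\gamma)$ for large $N$. Minimize (3) using the statistic of Lemma 2. Lemma 4 gives both upper bounds.

**Lower bound.** For a small constant $c_3$, set
$$t=c_3(NK^{1+d})^{-\frac1{\gamma+2+d}},\qquad h=10Kt,\qquad m=\lfloor h^{-d}\rfloor.\tag{11}$$
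If $K\lesssim\log N$ and $N$ is large, then $h\le1$ and $64\le m\le N$. Also $Nwh^2\lesssim c_3^{\gamma+2+d}K$, so Lemma 5 applies. With $K=\lceil2\log N\rceil$, its parts (1) and (3) give the lower bound for $\mathcal M$.

For the excess risk, use the same family with $t=h=c_3N^{-1/(\gamma+2+d)}$, $m=\lfloor t^{-d}\rfloor$ and independent uniform $v_j\in\{-t,t\}$. Reversing one $v_j$ produces a Kullback–Leibler divergence of order at most $Nwt^2$. For small $c_3$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. Each $z_j$ is then misclassified with probability at least $1/4$, and $\mathbb ED(\widehat f)\ge mwt/4\asymp t^{\gamma+1}$. □

**Proof of Proposition 1:** Place the lower-bound family on $\mathcal V$ shattered points, with $m=\mathcal V-2$. Take $K=\lceil\log(2\mathcal V)\rceil$ and $t=c_3(\mathcal V/(NK))^{1/(\gamma+2)}$. For small $c_3$, we have $Nwh^2\le K/e^3$, and the assumption on $N$ gives $h=10Kt\le1$. Since $me^{-K}\le1/2$, parts (1) and (3) of Lemma 5 apply. □

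**Proof of Theorem 2:** Here $\kappa=1$ and $N=n$. Put $\tau_0=n^{-1/(\gamma+2+d)}$ and $\rho=n\epsilon\tau_0^{\gamma+1}$, so that $L=\log(e+\rho)\lesssim\log n$.

**Upper bound.** For a small constant $c_4$, let $K=\max\{1,\lfloor c_4L\rfloor\}$ and
$$t=\max\Big\{(nK^{1+d})^{-\frac1{\gamma+2+d}},\ (n\epsilon)^{-\frac1{\gamma+1}}\Big\},\qquad\tau=\max\Big\{\tau_0,\ (n\epsilon)^{-\frac1{\gamma+1+d}}\Big\}.$$
The first condition in (2) is immediate. If $K=1$, the second holds because $n\epsilon$ is large. If $K\ge2$, then $\rho\ge1$ and hence $t\le\tau_0$, so it holds for small $c_4$.

Add Laplace noise of scale $2e^{C_1K}/(n\epsilon t)$ to the statistic of Lemma 2. By part (2) of that lemma, the result is $\epsilon/2$-label private (Dwork et al., 2006).

This noise scale is $\lesssim t^\gamma$. For $K=1$, that follows from $n\epsilon t^{\gamma+1}\ge1$. For $K\ge2$, it follows from $t\ge\tau_0/K$, which for small $c_4$ gives
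$$n\epsilon t^{\gamma+1}\ge\rho K^{-\gamma-1}\ge(e^{K/c_4}-e)K^{-\gamma-1}\ge e^{C_1K}.$$

Use the noisy statistic in (3) with $\delta=t^\gamma+\tau^{\gamma+1}$. Draw $\widehat f\in\mathcal C_\tau$ with probability proportional to $\exp(-n\epsilon\Gamma(f)/8)$, which is the exponential mechanism of McSherry & Talwar (2007). Given the released statistic, one label changes $\Gamma$ by at most $2/n$. This step is therefore $\epsilon/2$-label private, and the whole learner is $\epsilon$-label private. The Gibbs variational formula gives
$$\mathbb E[\Gamma(\widehat f)-\min\Gamma]\le\frac{8\log|\mathcal C_\tau|}{n\epsilon}\lesssim\tau^{\gamma+1}.$$

It remains to check that $\bar\tau\lesssim t$. If $\tau=\tau_0$, this follows from $t\ge\tau_0/K$. Otherwise $\bar\tau=(n\epsilon)^{-1/(\gamma+1)}\le t$. Lemma 4 now gives $\mathbb ED(\widehat f)\lesssim\tau^{\gamma+1}$ and $\mathbb E\mathcal M(\widehat f)\lesssim\delta$. Since $K\asymp L$ and $\tau_0^{\gamma+1}\lesssim t^\gamma$, these are the stated bounds.

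**Lower bound.** We treat the three terms of (4) separately.

*First term.* Use (11) with $K=\lceil C_5L\rceil$. Then $m\le t^{-d}$ and $\tau_0/K\lesssim t\le\tau_0$, so
$$m\sqrt{nw}\le\sqrt{nt^{\gamma-d}}\lesssim K^{d/2}\,n\tau_0^{\gamma+1}.$$
By Lemma 5(2) and (10), the output laws have $\mathrm{TV}\lesssim\rho K^{d/2}e^{-K}$. This is at most $1/2$ for a large constant $C_5$. Lemma 5(3) gives the first term.

*Second term.* Take $m=1$, $t=h=(2n\epsilon)^{-1/(\gamma+1)}$ and $v_1=\pm t$. Coupling the labels one at a time gives $\mathsf h=nwt\le1/(2\epsilon)$, so $\mathrm{TV}\le1/2$ by (10). The two Bayes positive rates differ by $w$. Under one of the two distributions, therefore, $\mathbb E|S(\widehat f)|\ge w/4\asymp(n\epsilon)^{-\gamma/(\gamma+1)}$, and Lemma 1 applies.

*Third term.* Take $t=h=(2n\epsilon)^{-1/(\gamma+1+d)}$, $m=\lfloor t^{-d}\rfloor$ and independent uniform $v_j\in\{-t,t\}$. Reversing one $v_j$ admits a coupling with $\mathsf h=nwt\le1/(2\epsilon)$. By (10), each $z_j$ is misclassified with probability at least $1/4$. Hence
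$$\mathbb ED(\widehat f)\ge mwt/4\asymp(n\epsilon)^{-\frac{\gamma+1}{\gamma+1+d}},$$
and Lemma 1 transfers this bound to $\mathcal M$.

The last display, together with the excess risk lower bound of Theorem 1 at $\epsilon=\infty$, also shows that the stated excess risk is minimax. □
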